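# How Many PICPIs Does a Sample Contain? An $n^{7/15}$ Law for Self-Consistent Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Prediction-Interval-Conditional Prediction Interval (PICPI) is an interval of predicted probabilities that contains its own mean outcome. We ask how finely a sample of size $n$ can be partitioned into intervals with this property, and which of the pieces retain it in the population. For a calibrated or nearly calibrated predictor, the finest partition has order $n^{7/15}$ cells. The greedy algorithm of Yang et al. (2026), run without a grid, attains this order, and we determine its leading constant. A cell drawn from its output has width of order $n^{-3/5}$, whereas the cell containing a new prediction has width of order $n^{-1/3}$. We identify both limit laws; the second is given by the component sizes of the critical Erdős–Rényi graph. Validity therefore has two sharp thresholds. When the calibration error lies between them, as at the parametric rate, almost every returned interval is invalid, yet almost every new prediction receives a valid one.

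## 1. Introduction

When a procedure chooses its own bins, one wants to know how fine they become. For monotone estimators in smooth models, the number of bins is of order $n^{1/3}$ (Meyer and Woodroofe, 2000; Groeneboom, 2011). Yang, Huang, Hou, Imbens and Jordan (2026) recently proposed a different binning principle. Given a covariate $X$, a binary outcome $Y$ and a predictor $p$, they call an interval $I$ a PICPI if
$$\mathbb E[Y\mid p(X)\in I]\in I. \tag{1}$$
They give two constructions. The first checks (1) with a concentration margin. It is provably valid, and its widths are $\tilde O(n^{-1/3})$ plus a prediction-error term. The second drops the margin and closes each interval as soon as (1) holds in the sample. This is the version compared with baselines in their experiments, and it comes with no population guarantee.

We ask: *into how many self-consistent intervals can a sample be cut, and which of them are true PICPIs?*

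A heuristic explains the answer. An interval holding $k$ observations is self-consistent when its number of positive labels falls in a window of length about $k^2/n$. For small $k$ the window rarely contains an integer. The label count comes near it about $\sqrt k$ times in $k$ steps, so a first success typically occurs at $k_0\approx n^{2/5}$. An interval that misses these chances follows a random-walk excursion. It survives to size $k$ with probability about $\sqrt{k_0/k}$, until the window overtakes the noise at $k_1\approx n^{2/3}$. The mean size is thus $\sqrt{k_0k_1}\approx n^{8/15}$, which gives $n^{7/15}$ cells.

We prove three results.

1. No self-consistent partition has more than $O_P(n^{7/15})$ cells, even if it is chosen after inspecting all labels (Theorem 2.2).
2. The greedy construction returns $(c+o_P(1))n^{7/15}$ cells for an explicit $c$. Their widths obey one limit law when cells are counted equally and another when they are weighted by mass (Theorem 3.1).
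3. The fraction of valid cells has its threshold at calibration error $n^{-3/5}$, and their prediction mass has its threshold at $n^{-1/3}$. We compute the limits at both thresholds (Theorem 4.1).

Section 2 gives the setting and the upper bound, Section 3 the limit laws, and Section 4 their consequences for inference. Sections 5 and 6 discuss earlier work and open questions. Full proofs are in the Supplementary Materials.

## 2. Definition, Algorithmic Construction, and an Upper Bound

We observe $n$ i.i.d. copies of $(Z,Y)$, where $Z=p(X)$. Throughout, $Z$ has a continuous, strictly positive density $f$ on $[0,1]$. Write $P(I)=\mathbb P(Z\in I)$ and $\sigma^2(z)=z(1-z)$. We assume
$$\mathbb P(Y=1\mid Z=z)=z+\epsilon_n\sigma^2(z)g(z),\qquad n^{1/3}\epsilon_n\to\kappa\in[0,\infty), \tag{2}$$
where $g$ is continuous on $[0,1]$ and $\epsilon_n\ge0$. To first order, this is an error $\epsilon_ng$ in the logit. Perfect calibration is the case $\epsilon_n=0$.

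**Definition 2.1 (Empirical PICPI partition).** An interval is *self-consistent* if it contains at least one sample prediction and contains the mean label of those observations. Points $0=t_0<\dots<t_J=1$ form an *empirical PICPI partition* if every cell $I_j=(t_{j-1},t_j]$ is self-consistent.

> **Greedy construction** (Yang et al., 2026, Algorithm 2). Set $t_0=0$. Let $t_j$ be the smallest $t\in(t_{j-1},1)$ for which both $(t_{j-1},t]$ and $(t,1]$ are self-consistent. If there is none, set $t_j=1$ and stop.

Unless all labels are zero, the output is an empirical PICPI partition. Let $J_n$ be its number of cells. Yang et al. implement the search on a fixed grid, which caps $J_n$ in advance. We leave $t$ unrestricted, so that the data alone set the resolution. Our first result applies to every grid and every selection rule.

**Theorem 2.2 (Size of the finest partition).** *The largest number $J_n^*$ of cells in an empirical PICPI partition is $O_P(n^{7/15})$.*

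*Proof sketch.* The cumulative residual is nearly constant across nearby endpoints. A Brownian local-time estimate turns this into a bound on the number of large cells. A weighted first-moment argument then bounds the number of small cells in terms of the large ones. See Supplementary Material A.2. ∎

## 3. Properties of Empirical PICPIs

The two local width scales and the standardized calibration error are
$$w_0(z)=\frac{\sigma(z)^{2/5}}{(nf(z))^{3/5}},\qquad w_1(z)=\frac{\sigma(z)^{2/3}}{(nf(z))^{1/3}},\qquad \lambda(z)=\kappa\,\sigma(z)^{4/3}f(z)^{1/3}g(z).$$

For the small scale, let $v$ be the unique locally integrable solution of the Volterra equation
$$v(u)=\frac1{\sqrt{2\pi u}}-\int_0^u\frac{y^2v(y)}{\sqrt{2\pi(u-y)}}\,dy. \tag{3}$$
We will show that $u^2v(u)$ is a probability density on $(0,\infty)$, and that
$$\ell:=\int_0^\infty v(u)\,du=\frac{\Gamma(2/5)\,\Gamma(4/5)}{5^{2/5}\,\Gamma(3/5)}\approx0.911. \tag{4}$$
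Let $\zeta$ have density $u^2v(u)$.

For the large scale, let $\mathcal A$ be the area under a standard Brownian excursion, and put
$$\nu_\lambda(dt)=\frac{\mathbb E\,e^{t^{3/2}\mathcal A}}{\sqrt{2\pi t^3}}\;e^{-t^3/6-\lambda^2t/2}\cosh(\lambda t^2/2)\,dt,\qquad \chi(\lambda)=\int_0^\infty t\,\nu_\lambda(dt). \tag{5}$$
Let $\xi_\lambda$ have law $t\,\nu_\lambda(dt)/\chi(\lambda)$.

By Janson and Warnke (2018, Theorem 1.3 and (3.1)–(3.4)), $\chi$ is finite, positive and continuous. It is the limit of $N^{-1/3}$ times the expected size of the component of a given vertex in $G(N,N^{-1}\pm\lambda N^{-4/3})$, averaged over the sign. Numerically, $\chi(0)\approx1.830$.

**Theorem 3.1 (Number and widths of the greedy cells).** *Define*
$$D(z)=\frac{f(z)^{7/15}}{\ell\,\chi(\lambda(z))\,\{z(1-z)\}^{4/15}}.$$
*Then $n^{-7/15}J_n\to\int_0^1D(z)\,dz$ in probability. Moreover, weakly in probability on $[0,1]\times[0,\infty)$,*
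$$n^{-7/15}\sum_{j\ge2}\delta_{(t_{j-1},\,|I_j|/w_0(t_{j-1}))}\ \to\ D(z)\,dz\;\mathbb P(\zeta\in du), \tag{6}$$
$$\sum_{j\ge2}P(I_j)\,\delta_{(t_{j-1},\,|I_j|/w_1(t_{j-1}))}\ \to\ f(z)\,dz\;\mathbb P(\xi_{\lambda(z)}\in du). \tag{7}$$

Together with Theorem 2.2, this shows that $J_n^*$ has exact order $n^{7/15}$ and that the greedy rule is optimal up to a constant. For calibrated uniform predictions,
$$\frac{J_n}{n^{7/15}}\ \to\ \frac{\Gamma(11/15)^2}{\Gamma(22/15)\,\ell\,\chi(0)}\approx1.055 .$$

*Proof sketch.* Lemma 3.4 gives the law of a cell whose left endpoint is not too close to a simple fraction. The cells starting at the remaining endpoints are negligible in number and in total size. Since the cell sizes sum to $n$, a martingale law of large numbers gives the density of endpoints, and then (6) and (7). See Supplementary Material A.3. ∎

### 3.1. Supporting lemmas

Arithmetic enters because label means are fractions. In each interval, fix a fraction of least denominator and call it the *simplest* one. Write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

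**Lemma 3.2 (Fractions in a short interval).** *Let $I$ be an interval and $x\ge1$. At most $2|I|x^2$ integer pairs $(j,k)$ with $1\le k\le x$ have $j/k$ in $I$ and different from its simplest fraction.*

Put $\gamma=1/200$. Call $s$ *generic* if $q\|qs\|\ge n^{-1/5+2\gamma}$ for every integer $1\le q\le n^{1/5+\gamma}$. Let $T_d$ be the set of integers $k$ for which $(ks,ks+d)$ contains an integer.

**Lemma 3.3 (Equidistribution).** *Let $d\asymp n^{-1/5}$ and $m\asymp n^{2/5}$. Uniformly over generic $s$:*

1. *Every block of $m$ consecutive integers contains $(1+o(1))md$ elements of $T_d$.*
2. *For an absolute constant $C$, $\ \sum_{1\le k\le m,\ \|ks\|<d}k^{-1/2}\le Cd\sqrt m+o(1)$.*

Now consider one greedy step from $s$. Let $z_1<z_2<\cdots$ be the predictions above $s$, and let $S_k$ be the sum of the first $k$ corresponding labels. Define
$$W_k=S_k-ks,\qquad d_k=k(z_{k+1}-s),\qquad H_k=\{0<W_k<d_k\}.$$
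Some $t\in[z_k,z_{k+1})$ makes $(s,t]$ self-consistent exactly when $H_k$ occurs. The smallest such $t$ is $\max(z_k,S_k/k)$. Put
$$\tau=\min\{k\ge1:H_k\text{ occurs}\}\wedge\bar k,\qquad \bar k=\lceil n^{2/3}\log n\rceil,$$
$$k_0=(\sigma(s)nf(s))^{2/5},\qquad k_1=(\sigma(s)nf(s))^{2/3}.$$

**Lemma 3.4 (One greedy step).** *Condition on predictions satisfying the high-probability event (A.1) below. Uniformly for $s$ in a compact subset of $(0,1)$:*

1. *$\mathbb E\tau=O(n^{7/12})$.*
2. *If $s$ is generic, then $\tau/k_0$ converges in law to $\zeta$.*
3. *If $s$ is generic and $\psi$ is bounded and continuous, then*
$$\mathbb E[\tau\,\psi(\tau/k_1)]=\ell\sqrt{k_0k_1}\,\Big(\int t\,\psi(t)\,\nu_{\lambda(s)}(dt)+o(1)\Big).$$

*Proof sketch.* A first-entrance decomposition gives (3). The two scales are linked by the expected absolute value of the stopped, centered walk. It reaches $\ell\sigma\sqrt{k_0}$ on the small scale and stays nearly constant until the large scale. There, the probability of a long cell is asymptotically linear in the walk's position. The three lemmas are proved in Supplementary Materials A.4–A.6. ∎

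## 4. Inference via Empirical PICPIs

Call a cell *valid* if it satisfies (1). One may score the output by the fraction of its cells that are valid, or by the chance that a new prediction lands in a valid cell:
$$\mathrm{Pass}_n=\frac1{J_n}\#\{j:I_j\text{ is valid}\},\qquad \mathrm{Mass}_n=\sum_{j:\,I_j\text{ valid}}P(I_j).$$

**Theorem 4.1 (Two validity thresholds).** *Suppose $g\ne0$ almost everywhere and $n^{3/5}\epsilon_n\to\beta\in[0,\infty]$. Then, in probability,*
$$\mathrm{Pass}_n\to\frac{\int_0^1D\;\mathbb P\big(\zeta>2\beta|g|\sigma^{8/5}f^{3/5}\big)\,dz}{\int_0^1D\,dz},\qquad \mathrm{Mass}_n\to\int_0^1f\;\mathbb P\big(\xi_{\lambda}>2|\lambda|\big)\,dz .$$

The proof is in Supplementary Material A.7. The limits are as follows.

| Calibration error $\epsilon_n$ | $\mathrm{Pass}_n$ | $\mathrm{Mass}_n$ |
|---|---|---|
| $o(n^{-3/5})$ | $1$ | $1$ |
| $\beta n^{-3/5}$, $\beta>0$ | less than $1$ | $1$ |
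| $n^{-3/5}\ll\epsilon_n\ll n^{-1/3}$ | $0$ | $1$ |
| $\kappa n^{-1/3}$, $\kappa>0$ | $0$ | in $(0,1)$ |

The third row includes $\epsilon_n=n^{-1/2}$. In that regime, an audit that counts intervals rejects nearly the whole output, although the invalid intervals have vanishing total mass.

The coverage bound of Yang et al. (2026, Theorem 4.1) can be applied to the valid cells alone. Its uncovered-mass term is then $1-\mathrm{Mass}_n$, which vanishes exactly when $\kappa=0$.

## 5. Related Work

**PICPIs.** The definition and the greedy construction are due to Yang et al. (2026). Their Figure 3 reports that the narrowest empirical intervals fail most often on held-out data. That experiment fixes the grid and the predictor, so it lies outside our asymptotic regime, but Theorem 4.1 exhibits the same effect.

**Data-driven bins.** The closest counting results are those of Meyer and Woodroofe (2000) and Groeneboom (2011) for monotone estimators, where a single cube-root scale governs the bins. For binary isotonic regression, distinctness of the fitted fractions gives a worst-case bound of order $n^{2/3}$ (Dimitriadis et al., 2023), sharpened by Rossellini et al. (2026). Such counting goes back to Jarník (1926), and Lemma 3.2 is a local form of it.

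**Brownian motion and random graphs.** The measure (5) is known from the excursions of Brownian motion with parabolic drift (Groeneboom, 1989; Aldous, 1997; Janson and Spencer, 2007), and we borrow the Girsanov computation from that literature. Lemma A.1 is a discrete counterpart of the finiteness of Brownian local time uniformly over Hölder curves (Bass and Burdzy, 2001, 2023); see also Balka and Peres (2014). The new ingredients are the arithmetic scale $n^{2/5}$ and its interaction with the Brownian scale.

## 6. Conclusions

Self-consistency lets a sample be cut into order $n^{7/15}$ pieces and no more. In the greedy partition, most pieces are far narrower than the noise in their own label means. A vanishing fraction of them carries almost all the prediction mass, and these determine the validity seen by a new prediction.

Our results are asymptotic. The error terms in the proofs decay slowly, and we have not assessed the constants by simulation. It remains open whether $n^{-7/15}J_n^*$ converges, and how the limits change on a grid that is refined with $n$.

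---

# Supplementary Materials

## A. Proofs

### A.1. Conventions

Constants $c,C$ may depend on $f$, $g$, $\sup_n n^{1/3}\epsilon_n$ and the compact set under consideration. We omit integer parts. Sort the predictions as $Z_1<\dots<Z_n$, with labels $Y_i$, and set $Z_0=0$ and $Z_{n+1}=1$. Let $N(I)$ count the predictions in $I$.

By Bernstein's inequality and a union bound, with probability tending to one,
$$|N(I)-nP(I)|\le C\big(\sqrt{nP(I)\log n}+\log n\big)\quad\text{for all intervals }I. \tag{A.1}$$
We condition on such predictions throughout. The labels are then independent. We use three facts.

**(F1)** We have $|I|\le C(N(I)+\log n)/n$ and $nP(I)=(1+o(1))N(I)+O(\log^2n)$.

**(F2)** For any $k\ge Cn^{2/3}$ consecutive observations, the expected label mean lies between their smallest and largest predictions, at distance at least $ck/n$ from both. Indeed, (A.1) gives this for the mean prediction, and (2) moves it by $O(n^{-1/3})$.

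Let $\mathcal E$ be the event that every run of at least $\bar k$ observations has its label mean strictly between its extreme predictions. Hoeffding's inequality gives $\mathbb P(\mathcal E)\to1$.

**(F3)** A sum $S$ of independent Bernoulli variables with variance $V$ satisfies
$$\sup_j\Big|\mathbb P(S=j)-(2\pi V)^{-1/2}e^{-(j-\mathbb ES)^2/2V}\Big|\le C/V.$$
This is Platonov's local limit theorem; see Pitman (1997). In particular, $\mathbb P(S=j)\le CV^{-1/2}$.

### A.2. Proof of Theorem 2.2

**Lemma A.1.** *Let $B$ be standard Brownian motion plus a deterministic drift of speed at most $C_0$. For $\delta\in(0,1]$, let $N_\delta$ be the largest size of a set $S\subset[0,1]$ whose distinct points satisfy*
$$|t-u|\ge\delta,\qquad |B_t-B_u|\le C_0\{(t-u)^2+\sqrt\delta\}.$$
*Then $\mathbb EN_\delta\le C\delta^{-1/2}$, where $C$ depends only on $C_0$.*

*Proof.* By Girsanov's theorem and Cauchy–Schwarz, it suffices to prove $\|N_\delta\|_2\le C\delta^{-1/2}$ without drift.

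For a closed dyadic interval $\Delta$ of length $2^{-m}$, let $L_\Delta$ be the occupation density of $B$ during $\Delta$. Set
$$\omega_\Delta=\sup\{|L_\Delta(x)-L_\Delta(y)|:|x-y|\le(5C_0+3)4^{-m}\}.$$
The supremum and the $2/5$-Hölder seminorm of $L_{[0,1]}$ have all moments (Barlow and Yor, 1982). Scaling gives
$$\|\omega_\Delta\|_2\le C2^{-m/2}(2^{-3m/2})^{2/5}=C2^{-11m/10}.$$
Hence $\Omega=\sum_\Delta\omega_\Delta$ belongs to $L^2$.

Let $m_*$ be the largest integer with $4^{-m_*}\ge\sqrt\delta$. Fix an admissible $S$. For each $\Delta$ meeting $S$, let $x_\Delta$ be the value of $B$ at some point of $S\cap\Delta$. At level $m\le m_*$, this differs from the parent's value by at most $5C_04^{-m}$. Occupation densities are additive and nonnegative, so induction over levels gives
$$\sum_{\Delta\text{ of level }m_*,\ \Delta\cap S\ne\emptyset}L_\Delta(x_\Delta)\le\sup_xL_{[0,1]}(x)+\Omega. \tag{A.2}$$

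Next fix $\Delta$ of level $m_*$ and $x\in\sqrt\delta\,\mathbb Z$. Starting from the left end of $\Delta$, take the successive times at which $|B-x|\le(5C_0+1)\sqrt\delta$, waiting $\delta$ after each. Let $n_\Delta(x)$ be the number of these times in $\Delta$.

Let $e_i$ indicate that $B$ moves by at most $\sqrt\delta$ during the $i$th wait. The $e_i$ are i.i.d., and their mean $c_0>0$ is an absolute constant. Therefore
$$G_{\Delta,x}=1+\sup_{r\ge0}\Big(r-\frac2{c_0}\sum_{i\le r}e_i\Big)$$
has an exponential tail. All but the last of these waits lie in $\Delta$, so
$$n_\Delta(x)\le G_{\Delta,x}+\frac2{c_0\delta}\int_{|y-x|\le(5C_0+2)\sqrt\delta}L_\Delta(y)\,dy .$$

If $x$ is the grid point nearest to $x_\Delta$, then $|S\cap\Delta|\le n_\Delta(x)$. The integral is then at most $C\sqrt\delta\,(L_\Delta(x_\Delta)+\omega_\Delta)$. By (A.2),
$$|S|\le C\delta^{-1/2}\big(\sup L_{[0,1]}+2\Omega\big)+\delta^{-1/4}\max G_{\Delta,x},$$
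where the maximum is over the pairs used.

On $\{\sup_{[0,1]}|B|\le1/\delta\}$, these pairs belong to a fixed set of size $O(\delta^{-2})$. The maximum over that set has $L^2$ norm $O(\log(2/\delta))$. Off this event, use $N_\delta\le1+1/\delta$ and the Gaussian tail of $\sup|B|$. ∎

*Proof of Theorem 2.2.* Consider $A_h=[h,2h]$ for dyadic $h\in[n^{-1/4},1/4]$. Its reflection about $1/2$ is treated identically. In this proof only, put
$$\sigma^2=h,\qquad k_0=(\sigma n)^{2/5},\qquad k_1=(\sigma n)^{2/3}.$$
Labels in $A_h$ have variance of order $\sigma^2$. Also $k_1=o(nh)$ and $\sigma\sqrt{k_0}\ge n^{1/20}$.

**Step 1: Large cells.** Let $K_k$ be the maximum, over empirical PICPI partitions, of the number of cells inside $A_h$ with at least $k$ observations. We claim that, for each fixed $c_1>0$,
$$\mathbb EK_k\le Cnh/\sqrt{kk_1}\qquad(k\ge c_1k_0). \tag{A.3}$$
For $k>k_1$ this follows from $K_k\le Cnh/k$, so assume $k\le k_1$.

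Put $\Sigma_i=\sum_{l\le i}(Y_l-Z_l)$. A union of consecutive cells is self-consistent, so it contains both its label mean and its prediction mean. Hence endpoints $s<t$ with ranks $i=N([0,s])$ and $i'=N([0,t])\ge i+k$ satisfy
$$|\Sigma_{i'}-\Sigma_i|\le(i'-i)(t-s)\le C(i'-i)^2/n. \tag{A.4}$$

Cover the ranks in $A_h$ by $O(nh/k_1)$ blocks of length $k_1$. Sakhanenko (1985) couples independent centered variables $\xi_l$ to independent Gaussians $\xi_l'$ of the same variances so that, for $r>2$,
$$\mathbb E\max_i\Big|\sum_{l\le i}(\xi_l-\xi'_l)\Big|^r\le C_r\sum_l\mathbb E|\xi_l|^r.$$
Apply this with $r=100$ to the centered labels in a block. The error is at most $n^{0.04}$ outside an event of probability $O(n^{-3})$.

Use accumulated variance as the clock, and rescale the block to unit variance. Then $\Sigma$ becomes Brownian motion with drift of speed $O(n^{-1/3}\sigma\sqrt{k_1})=O(1)$, up to an error $o(\sqrt{k/k_1})$. Since $k_1^{3/2}=\sigma n$, (A.4) shows that the left endpoints of the cells being counted satisfy the conditions of Lemma A.1 with $\delta=ck/k_1$. Summing over blocks proves (A.3).

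**Step 2: Small cells.** Put $q_0=\sqrt{k_0}/\sigma$. Call a run of ranks $i+1,\dots,i+k$ in $A_h$ a *link* if its label mean lies in $[Z_i,Z_{i+k+1}]$ and has reduced denominator at least $q_0$.

Distinct cells have distinct means, and $A_h$ contains at most $1+hq_0^2=1+k_0$ fractions of denominator below $q_0$. Thus all but $1+k_0$ of the cells inside $A_h$ are links.

A link starting after rank $i$, of length at most $x\ge\log n$, has its mean in a fixed interval of length $Cx/n$. Apply (F3) and Lemma 3.2 on dyadic ranges of lengths, treating the simplest fraction separately. The expected number of such links is at most
$$\frac{Cx^{5/2}}{n\sigma}+\max_{q\ge q_0}\sum_{r\le x/q}\frac C{\sigma\sqrt{rq}}\le C\Big\{(x/k_0)^{5/2}+(x/k_0)^{1/2}\Big\}. \tag{A.5}$$

Give a link of length $k$ weight $2$ if $k\le c_1k_0$, and weight $c_2(c_1k_0/k)^3$ otherwise. By (A.5), we can choose $c_1$ and then $c_2$ so that the links starting after any given rank have expected total weight at most $1/2$.

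Define the weight of a chain of consecutive links as the product of their weights. Disjoint runs have independent labels, so the expected total weight of all chains is at most $n$. With probability at least $1-n^{-2}$, every chain therefore has weight at most $n^3$. Taking logarithms, the number of links in any chain is at most
$$C\log n+C\sum_{\text{its links of length }k>c_1k_0}\log\frac{2k}{c_1k_0}. \tag{A.6}$$

**Step 3: Summation.** The links of a partition form at most $k_0+2$ chains in $A_h$. So the number of its cells inside $A_h$ is at most
$$Ck_0\log n+C\sum_{r\ge0}K_{2^rc_1k_0}.$$
By (A.3), the second term has expectation at most $Cn^{7/15}h^{11/15}$, which is summable over dyadic $h$. The first terms sum to $O(n^{2/5}\log n)$. Only $O(\log n)$ cells cross a boundary between regions.

Finally, consider cells within $2n^{-1/4}$ of $0$ or $1$. Lemma 3.2 bounds the number with at most $n^{1/3}$ observations by $O(n^{5/12})$. Counting observations gives the same bound for the others. Since $5/12<7/15$, the theorem follows. ∎

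The proof gives two further statements.

**(B1)** For each $\eta>0$ there is $h>0$ such that, for large $n$ and with probability at least $1-\eta$, no partition has more than $\eta n^{7/15}$ endpoints outside $[h,1-h]$.

**(B2)** Tile a fixed compact subinterval of $(0,1)$ by intervals of length $n^{-3/5}$. With probability tending to one, any $M$ tiles contain at most $C(M+n^{2/5})\log n$ endpoints of any partition.

Statement (B1) follows from Step 3 and Markov's inequality. For (B2), split each tile into $O(1)$ pieces, each lying in one region and holding at most $c_1k_0$ observations. By (A.6), a chain inside a piece has $O(\log n)$ links. Only $O(n^{2/5})$ cells in total fail to be links.

### A.3. Proof of Theorem 3.1

Fix $h>0$. Starting at $0$, iterate the step of Section 3.1 until an endpoint passes $1-h$. Take the new endpoint to be $\max(z_\tau,S_\tau/\tau)$ if $H_\tau$ occurs, and $z_\tau$ otherwise. Given the earlier steps, the unused labels keep their original independent laws.

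On $\mathcal E$, the event $H_\tau$ always occurs and the remainder $(t_j,1]$ is self-consistent. This recursion therefore agrees with the greedy construction with probability tending to one. Write $\tau_j$ for its step sizes.

**Step 1: Non-generic endpoints.** A non-generic point lies within $n^{-1/5+2\gamma}q^{-2}$ of a fraction with denominator $q\le n^{1/5+\gamma}$. Such points meet at most
$$C\sum_{q\le n^{1/5+\gamma}}q\,\big(1+n^{2/5+2\gamma}q^{-2}\big)=O(n^{0.41}\log n)$$
tiles. By (B2), there are $O(n^{0.41}\log^2n)=o(n^{7/15})$ non-generic endpoints in $[h,1-h]$. By Lemma 3.4(1), their conditional expected step sizes sum to $o(n)$, because $0.41+7/12<1$.

**Step 2: Weighting by size.** Let $\varphi$ be continuous with support in $[h,1-h]$, and let $\psi$ be bounded and continuous. Since $\sum_j\tau_j^2\le n\bar k=o(n^2)$, the martingale variance bound lets us replace each summand below by its conditional expectation. With $\Gamma_n=n^{-7/15}\sum_j\delta_{t_{j-1}}$, Step 1 and Lemma 3.4(3) give
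$$\frac1n\sum_j\varphi(t_{j-1})\,\tau_j\,\psi\Big(\frac{\tau_j}{k_1(t_{j-1})}\Big)=\int\varphi\,\ell\,(\sigma f)^{8/15}\Big(\int t\,\psi(t)\,\nu_\lambda(dt)\Big)d\Gamma_n+o_P(1). \tag{A.7}$$
Here we used that $\Gamma_n$ has total mass $O_P(1)$, by Theorem 2.2.

For $\psi=1$, the left side tends to $\int\varphi f$. The function $\ell(\sigma f)^{8/15}\chi(\lambda)$ is continuous and positive on $(0,1)$. Hence $\Gamma_n\to D\,dz$ vaguely there, in probability. By (B1), the empirical measure of the greedy endpoints converges weakly on $[0,1]$, which gives the limit of $J_n$.

Substituting this limit into (A.7) gives $\int\varphi f\,\mathbb E\psi(\xi_\lambda)\,dz$.

**Step 3: Equal weights.** By Lemma 3.2, $O(n^{2/3})$ steps have size at most $n^{1/3}$. At most $n^{2/3}$ steps are larger. Therefore
$$\sum_j\varphi(t_{j-1})\,\psi\big(\tau_j/k_0(t_{j-1})\big)$$
differs from the sum of its conditional expectations by $O_P(n^{1/3})$. By Step 1 and Lemma 3.4(2), after division by $n^{7/15}$ it tends to $\mathbb E\psi(\zeta)\int\varphi D$.

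By (F1), both $nP(I_j)$ and $nf(t_{j-1})|I_j|$ equal $(1+o(1))\tau_j+O(\log^2n)$. Since $k_i=nfw_i$, this proves (6) and (7) vaguely on $(0,1)\times[0,\infty)$. The total masses converge to those of the limits, so the convergence is weak. ∎

### A.4. Proof of Lemma 3.2

List the distinct fractions in $I$ by reduced denominator, $q_0\le q_1\le\cdots$, starting with the simplest. The first $i+1$ of them are $q_i^{-2}$-separated, so $i\le|I|q_i^2$. The number of pairs is therefore at most
$$\sum_{i\ge1,\ q_i\le x}\frac x{q_i}\le\sum_{1\le i\le|I|x^2}x\sqrt{|I|/i}\le2|I|x^2.\qquad∎$$

### A.5. Proof of Lemma 3.3

Put $Q=n^{1/5+\gamma}$. Dirichlet's theorem gives coprime $a,q$ with $q\le n^{2/5-\gamma}$ and $|qs-a|<n^{-2/5+\gamma}$. Genericity forces $q>Q$.

Modulo one, any $q$ consecutive multiples of $s$ match a translate of the grid of spacing $1/q$, with error at most $1/q$ at each point. They therefore contribute $qd+O(1)$ elements of $T_d$. A block of length $m$ contributes
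$$md+O(m/q+qd+1)=md\,(1+O(n^{-\gamma})),$$
which proves (1).

For (2), consider $k\in(x/2,x]$ with $|ks-j|<d$. Then $j/k$ lies within $2d/x$ of $s$. By Lemma 3.2, all but $8dx$ of these pairs represent one fraction, with reduced denominator $r$, say.

At most $\min(x/r,\,d/\|rs\|)$ of the pairs represent that fraction. If $r>Q$, this is at most $dx$ for large $n$. Otherwise, genericity bounds it by
$$\sqrt{xd/(r\|rs\|)}=O(n^{-\gamma}\sqrt x).$$
Summing over dyadic ranges gives $Cd\sqrt m+O(n^{-\gamma}\log n)$. ∎

### A.6. Proof of Lemma 3.4

By compactness it suffices to treat convergent sequences $s=s_n$. Write $\sigma=\sigma(s)$, and let $\lambda$ be the limit of $\lambda(s_n)$. Let $\mathcal F_k$ be generated by the first $k$ labels above $s$. Put
$$M_k=W_k-\mathbb EW_k,\qquad a_m=\mathbb E|M_{\tau\wedge m}|.$$
The sequence $a_m$ is nondecreasing.

Up to time $2k_1$, the increments of $W$ have means $O(n^{-1/3})$, and $d_k=O(kn^{-1/3})$. Consequently,
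$$|W_k-M_k|\le Ckn^{-1/3}\quad(k\le2k_1),\qquad |M_\tau|\le C\tau n^{-1/3}\quad\text{on }\{\tau\le2k_1\}. \tag{A.8}$$
At times $O(k_0)$, both bounds are $O(n^{1/15})=o(\sqrt{k_0})$.

**Step 1: The small scale.** Let $s$ be generic, and put $d_*=\sigma/\sqrt{k_0}\asymp n^{-1/5}$. By (F1), $d_{uk_0}/d_*\to u^2$ locally uniformly. Thus, at times $O(k_0)$, the event $H_k$ prescribes at most one value of $S_k$. Let $T$ be the set of $k$ for which $(ks,ks+d_k)$ contains an integer.

Apply Lemma 3.3(1) on short blocks, using that $d_k$ is increasing. This gives
$$\frac1{\sigma\sqrt{k_0}}\sum_{k\in T}\delta_{k/k_0}\to u^2\,du\quad\text{vaguely on }[0,\infty). \tag{A.9}$$

For $\phi\in C_c[0,\infty)$, define
$$G\phi(y)=\int_y^\infty\frac{\phi(u)\,u^2}{\sqrt{2\pi(u-y)}}\,du.$$
We claim that for $l=0$, and uniformly in $l$ on the event $H_l$,
$$\mathbb E\Big[\sum_{k>l}\phi(k/k_0)\mathbf 1_{H_k}\,\Big|\,\mathcal F_l\Big]=G\phi(l/k_0)+o(1). \tag{A.10}$$

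For $k\in T$ with $k-l\ge\eta k_0$, (F3) and (A.8) show that $H_k$ has conditional probability $(1+o(1))/(\sigma\sqrt{2\pi(k-l)})$. These terms are handled by (A.9). The remaining $k\in T$ satisfy $\|(k-l)s\|<Cd_*$. By (F3) and Lemma 3.3(2), they contribute at most $C\sqrt\eta+o(1)$. Letting $\eta\to0$ proves (A.10).

Splitting the sum for $l=0$ at $\tau$ now gives
$$\mathbb E\phi(\tau/k_0)=G\phi(0)-\mathbb E\,G\phi(\tau/k_0)+o(1).$$
Since $G\phi\in C_c[0,\infty)$, every vague subsequential limit of the law of $\tau/k_0$ has density $u^2v(u)$ with $v$ solving (3). That solution is unique, by iteration of the weakly singular Volterra kernel.

It follows that $0\le v(u)\le(2\pi u)^{-1/2}$ and $\int u^2v\le1$. In particular, $v$ and $uv$ are integrable. The Laplace transform $F$ of $v$ satisfies
$$F''(q)+\sqrt{2q}\,F(q)=1. \tag{A.11}$$
Letting $q\to0$ gives $\int u^2v=1$. This proves part (2).

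**Step 2: The constant $\ell$.** Put $b=\frac45\,2^{1/4}$ and
$$\Phi(q)=\Gamma(7/5)\,(2/b)^{2/5}\sqrt q\;J_{2/5}(bq^{5/4}),$$
where $J_{2/5}$ is the Bessel function. Then $\Phi''+\sqrt{2q}\,\Phi=0$, with $\Phi(0)=0$ and $\Phi'(0)=1$.

At infinity, $\Phi$ and $\Phi'$ are $O(q^{1/8})$, while $F$ and $F'$ are $O(q^{-1/2})$. By (A.11),
$$\int_0^R\Phi=\big[\Phi F'-\Phi'F\big]_0^R\ \to\ F(0)=\ell.$$
Substitute $x=bq^{5/4}$ and use Weber's integral, $\int_0^\infty x^{1/5}J_{2/5}(x)\,dx=2^{1/5}\Gamma(4/5)/\Gamma(3/5)$. This gives (4).

Next, for $m=Rk_0$ with $R$ fixed,
$$a_m=\mathbb E|M_m|-\mathbb E\big[|M_m|-|M_\tau|;\ \tau\le m\big].$$
The central limit theorem, (A.8) and part (2) yield
$$\frac{a_{Rk_0}}{\sigma\sqrt{k_0}}\to\sqrt{2/\pi}\,\Big(\sqrt R-\mathbb E\sqrt{(R-\zeta)_+}\Big)=\int_0^Rv. \tag{A.12}$$
The last equality is (3), integrated over $[0,R]$.

**Step 3: Between the scales.** For a martingale $(U_k)$, the square function exceeds $x$ with probability at most $3\sup_k\mathbb E|U_k|/x$ (Burkholder, 1973). Each increment of $M$ has absolute value at least $c$. Hence
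$$\mathbb P(\tau\ge m)\le Ca_m/\sqrt m,\qquad \mathbb E(\tau\wedge m)\le Ca_m\sqrt m. \tag{A.13}$$

Call $k$ a *crossing* if exactly one of $W_k,W_{k+1}$ is positive. Away from crossings, $|W_{k+1}|-|W_k|=\pm(W_{k+1}-W_k)$, with the sign known at time $k$. A crossing alters this identity by at most $2$, and requires $|W_k|\le1$.

For $m'\le m\le k_1$, let $U$ count the crossings in $[m',\tau\wedge m)$. Taking expectations and using (A.8) and (A.13),
$$a_m-a_{m'}\le2\,\mathbb EU+C\sqrt{m/k_1}\;a_m. \tag{A.14}$$
Fix $\eta_0>0$ so that the last coefficient is at most $1/2$ when $m\le\eta_0k_1$. Write $a=a_{\eta_0k_1}$.

*Arbitrary $s$.* Choose $m'=C\sqrt n$ with $d_{m'}>1$. After $m'$ the walk cannot jump over the window, so a crossing ends the cell and $U\le1$. Since $a_{m'}\le\sqrt{m'}$, (A.14) gives $a\le Cn^{1/4}$.

*Generic $s$.* Suppose $|W_k|\le1$ at a time $k\le k_1$. Let $\Xi$ count the times $l\in(k+k_0,k+2k_0]$ with $0<W_l<d_*/2$. Each such time triggers $H_l$.

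By (F3), (A.8) and Lemma 3.3(1), $\mathbb E[\Xi\mid\mathcal F_k]\ge c$. By (F3) and Lemma 3.3(2), $\mathbb E[\Xi^2\mid\mathcal F_k]\le C\,\mathbb E[\Xi\mid\mathcal F_k]$. So the cell ends within $2k_0$ further steps with conditional probability at least $c$. By (F3), those steps contain at most $C\sqrt{k_0}$ visits to $[-1,1]$ in expectation.

Start such a trial at the first visit from time $m'$ onward, and again at the first visit after each failure. A geometric sum gives
$$\mathbb EU\le C\sqrt{k_0}\;\mathbb P(\tau>m').$$
Taking $m'=k_0$ in (A.14) shows $a\le C\sqrt{k_0}$. Taking $m'=Rk_0$ and using (A.13) then gives, for $\eta\le\eta_0$,
$$0\le a_{\eta k_1}-a_{Rk_0}\le C\sqrt{k_0}\,\big(R^{-1/2}+\sqrt\eta\big).$$
Together with (A.12), this proves
$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\Big|\frac{a_{\eta k_1}}{\sigma\sqrt{k_0}}-\ell\Big|=0. \tag{A.15}$$

**Step 4: Tails.** Let $s$ be arbitrary, and let $k=tk_1<\bar k$ with $t$ larger than a suitable constant. By (F2), $\tau>k$ forces $|M_k|\ge ct^2\sqrt{k_1}$.

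Split $M_k$ at time $\eta_0k_1$. Apply Markov's inequality to the stopped first part, and Hoeffding's inequality to the independent second part. This gives
$$\mathbb P(\tau>tk_1)\le\frac{Ca}{t^2\sqrt{k_1}}+2e^{-ct^3}\,\mathbb P(\tau>\eta_0k_1).$$
Combining this with (A.13) and monotonicity,
$$\mathbb P(\tau>tk_1)\le\frac{Ca}{\sqrt{k_1}}\min(t^{-1/2},t^{-2})\qquad(t>0). \tag{A.16}$$
Integration yields $\mathbb E\tau\le Ca\sqrt{k_1}=O(n^{7/12})$, which is part (1).

**Step 5: The large scale.** Let $s$ be generic and put $\rho=\sqrt{k_0/k_1}$. Fix $\phi\in C_c(0,\infty)$. Take $\eta\le\eta_0$ below its support, and put $m=\eta k_1$.

Rescale time by $k_1$ and space by $\sigma\sqrt{k_1}$. By Donsker's theorem for triangular arrays, $W$ converges to Brownian motion with drift $\lambda+t$ at time $t$. The window converges to $(0,t^2)$.

Start the limit process from $x$ at time $\eta$. Let $V_\eta(x)$ be the expectation of $\phi$ at its first entrance into the closed window. The process enters the open window immediately after touching it, so this entrance time is almost surely a continuous functional of the path. Thus, on $\{\tau>m\}$,
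$$\mathbb E[\phi(\tau/k_1)\mid\mathcal F_m]=V_\eta\big(W_m/(\sigma\sqrt{k_1})\big)+o(1). \tag{A.17}$$
The error is uniform in the starting point, by compactness and because both sides vanish at infinity.

For $x=\eta^2+y$ with $y>0$, the distance to the window has drift $\lambda-t$. Girsanov's theorem and integration by parts give
$$V_\eta(\eta^2+y)=\int_0^\infty\phi(\eta+t)\,\frac{y\,e^{-y^2/2t}}{\sqrt{2\pi t^3}}\;e^{-(\lambda-\eta)y-\frac12\int_0^t(\lambda-\eta-u)^2du}\;\mathbb Ee^{\mathcal A_{y,t}}\,dt .$$
Here $\mathcal A_{y,t}$ is the area under a three-dimensional Bessel bridge from $y$ to $0$ of duration $t$. Representing that bridge as the norm of a Brownian bridge couples $\mathcal A_{y,t}$ to within $yt$ of $t^{3/2}\mathcal A$. The formula for $V_\eta(-y)$ is the same with $-\lambda$ in place of $\lambda$.

Let $b_\pm$ be the integral of $\phi$ against the measure (5) with $e^{\pm\lambda t^2/2}$ in place of the hyperbolic cosine. As $(y,\eta)\to0$, dominated convergence gives
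$$V_\eta(\eta^2+y)/y\to b_+,\qquad V_\eta(-y)/y\to b_-.$$
Also, $V_\eta$ is bounded and vanishes on $[0,\eta^2]$.

Put $\tilde x=M_m/(\sigma\sqrt{k_1})$. By (A.8), it differs from the argument of $V_\eta$ in (A.17) by $O(\eta)$. Hence, for each $\theta>0$ and all small $\eta$,
$$\Big|V_\eta\big(W_m/(\sigma\sqrt{k_1})\big)-b_+\tilde x^+-b_-\tilde x^-\Big|\le\theta|\tilde x|+C_\theta(\tilde x^2+\eta). \tag{A.18}$$

From (A.13) and $\mathbb EM_{\tau\wedge m}^2\le\mathbb E(\tau\wedge m)$,
$$\mathbb P(\tau>m)\le C\rho/\sqrt\eta,\qquad \mathbb E[\tilde x^2;\tau>m]\le C\rho\sqrt\eta .$$
Since $M_{\tau\wedge m}$ has mean zero, (A.8) and (A.13) also give
$$\mathbb E[M_m^\pm;\tau>m]=\tfrac12a_m-\mathbb E[M_\tau^\pm;\tau\le m]=\tfrac12a_m\big(1+O(\sqrt\eta)\big).$$

Insert these estimates into (A.17) and (A.18), and use (A.15). Letting $n\to\infty$, then $\eta\to0$, then $\theta\to0$, we obtain
$$\rho^{-1}\,\mathbb E\phi(\tau/k_1)\ \to\ \ell\,\frac{b_++b_-}2=\ell\int\phi\,d\nu_\lambda .$$
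Finally, (A.16) with $a\le C\sqrt{k_0}$ extends this limit to $\phi(t)=t\psi(t)$. This proves part (3). ∎

### A.7. Proof of Theorem 4.1

By (6) and (7), we may restrict attention to cells $(s,s+w]$ with $s$ in a compact subset of $(0,1)$. On $\mathcal E$, their widths tend to zero uniformly. Continuity of $f$ and $g$ gives
$$\mathbb E[Y\mid Z\in(s,s+w]]=s+w\big(\tfrac12+o(1)\big)+\epsilon_n\big(\sigma^2(s)g(s)+o(1)\big).$$

Divide by $w_1(s)$. For each fixed $\eta>0$ and large $n$, the cell is valid if $w/w_1(s)>2|\lambda(s)|+\eta$, and invalid if $w/w_1(s)<2|\lambda(s)|-\eta$. The limit in (7) has a density, so letting $\eta\to0$ gives the formula for $\mathrm{Mass}_n$.

If $\beta<\infty$, divide by $w_0(s)$ instead. The threshold becomes $2\beta|g|\sigma^{8/5}f^{3/5}$, and (6) gives the formula for $\mathrm{Pass}_n$.

If $\beta=\infty$, every cell with $|g(s)|>\eta$ and $w/w_0(s)<1/\eta$ is invalid for large $n$. By (6), the limiting fraction of such cells tends to one as $\eta\to0$. Hence $\mathrm{Pass}_n\to0$. ∎
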